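\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\e}{\mathbf e}
\newcommand{\one}{\mathbf 1}

\title{Deterministic Gabor Systems Beyond the Square-Root Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Gabor system of a window in $\CC^N$ consists of its $N^2$ time-frequency shifts. For deterministic windows, $\ell_1$ minimization has been known to recover arbitrary combinations of only $O(\sqrt N)$ of these shifts. For every large $N$ we construct, in deterministic polynomial time, a window for which it recovers every combination of $N^{1/2+c}$ shifts, where $c>0$ is an absolute constant. No assumption is made on the support, and the recovery is stable under noise.
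\end{abstract}

\maketitle

\section{Introduction and Motivation}

Write $\e(t)=e^{2\pi\imath t}$. A unit vector $\varphi\in\CC^N$, called the window, defines an $N\times N^2$ Gabor matrix $\Phi$ by
\begin{equation}\label{gabor}
\Phi x=\sum_{l,j\in\ZZ/N\ZZ}x_{l,j}\,\pi_N(l,j)\varphi,\qquad \pi_N(l,j)\varphi[t]=\e(jt/N)\varphi[t-l].
\end{equation}
In radar and channel estimation, $\varphi$ is the transmitted pulse, $x$ lists the delays and Doppler shifts, and $\Phi x$ is the echo. One tries to recover a sparse $x$ by solving
\begin{equation}\tag{$P_1$}\label{P1}
\min\|x'\|_1\quad\text{subject to }\Phi x'=\Phi x.
\end{equation}
Coherence estimates give explicit windows for which this succeeds whenever $x$ has at most about $\sqrt N/2$ nonzero entries. We construct a window for which it succeeds with $N^{1/2+c}$ nonzero entries in arbitrary positions.

\subsection{Deterministic Compressive Sensing with Gabor Systems}

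The guarantee of order $\sqrt N$ was obtained for the Alltop window by Pfander, Rauhut and Tanner \cite{PRT08} and by Herman and Strohmer \cite{HS}. By the Welch bound, coherence alone cannot give a larger order for any window. Random windows do much better: they have the restricted isometry property (RIP) of order $N^{2/3-o(1)}$ by \cite{PRT13}, and of order $N^{1-o(1)}$ by \cite{KMR}. There are also explicit windows for which any $N$ columns of $\Phi$ are independent \cite{Mal,Li}, but independence does not imply that \eqref{P1} succeeds.

Explicit RIP matrices of order $N^{1/2+c}$, where $N$ is the number of rows, were first found by Bourgain, Dilworth, Ford, Konyagin and Kutzarova \cite{BDFKK}. K\"ummerle and Mixon \cite{KM} recently reached $N^{2/3-o(1)}$. These matrices are not Gabor matrices, and they have only slightly more than $N$ columns. Both proofs select a favorable subset of a larger frame, which is not possible in \eqref{gabor}.

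Lin \cite{Lin} proposed to pass the bottleneck with a full Gabor system, taking the Legendre symbol as the window. He obtained a power saving in the relevant inner products when the translations form intervals and the frequencies are far apart. That proposal is our starting point. We use a different window and treat all supports. To our knowledge, no earlier deterministic window was known to recover every vector of sparsity $N^{1/2+c}$ through \eqref{P1}, for any $c>0$.

\subsection{Expansion and Sumset Estimates}

The link between expanders and $\ell_1$ recovery is due to Berinde et al.\ \cite{BGIKS}. We use the expanders of Kalev and Ta-Shma.

\begin{theorem}[\cite{KT}]\label{KT}
Let $q$ be prime, let $15\le s\le 2n\le q$, and let $A$ be a set of polynomials over $\FF_q$ of degree less than $2n$. Then
\[
\sum_{y\in\FF_q}\big|A\bmod (X-y)^s\big|\ge\Big(q-n(s+1)(q|A|)^{1/(s+1)}\Big)|A|.
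\]
\end{theorem}

For a finite subset $A$ of an abelian group, $lA$ denotes the $l$-fold sumset, and $E(A)$ is the number of solutions of $a_1+a_2=a_3+a_4$ in $A$. A $K$-approximate group is a symmetric set $H\ni0$ such that $2H$ is covered by $K$ translates of $H$. The following are the theorems of Balog--Szemer\'edi--Gowers and Pl\"unnecke--Ruzsa \cite[Chapters 2 and 6]{TV}.

\begin{theorem}\label{BSG}
Let $K\ge2$.
\begin{itemize}
\item[(a)] If $E(A)\ge|A|^3/K$, then at least $K^{-O(1)}|A|$ elements of $A$ lie in a translate of a $K^{O(1)}$-approximate group of size at most $K^{O(1)}|A|$.
\item[(b)] If $|2A|\le K|A|$, then $|lA-l'A|\le K^{l+l'}|A|$.
\end{itemize}
\end{theorem}

Images and preimages of $K$-approximate groups under surjective homomorphisms are $K$-approximate groups. If $H,H'$ are $K$-approximate groups, then $2H\cap2H'$ is a $K^6$-approximate group. Indeed, $4H\cap4H'$ is covered by $K^6$ sets $(x+H)\cap(x'+H')$, and each of them lies in a translate of $2H\cap2H'$.

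\subsection{Exponential Sum Estimates}

Let $p$ be prime and let $f\in\FF_p[X]$ have bounded degree, at least $2$. Weil's estimate \cite{Weil} and completion give, uniformly in real $\vartheta$,
\begin{equation}\label{weil}
\Big|\sum_{0\le t<p}\e\big(f(t)/p+\vartheta t\big)\Big|=O(\sqrt p\log p).
\end{equation}
We also need Bourgain's multilinear estimate for an arbitrary modulus.

\begin{theorem}[\cite{Bou}; see also \cite{BG}]\label{bourgain}
For each $\gamma>0$ there are $\epsilon,\kappa>0$ and an integer $l$ with the following property. Let $A_1,\dots,A_l\subset\ZZ/Q\ZZ$. Suppose that for each divisor $Q_1>Q^\epsilon$ of $Q$, every residue class modulo $Q_1$ contains fewer than $Q_1^{-\gamma}|A_i|$ elements of $A_i$. Then, for $\zeta$ coprime to $Q$,
\[
\big|\EE_{x_i\in A_i}\,\e(\zeta x_1\cdots x_l/Q)\big|=O_\gamma(Q^{-\kappa}).
\]
\end{theorem}

We apply this with $\gamma=1/400$ and put $d=l+1$ for the rest of the paper. Intervals of length $Q^{1/3}$ modulo a prime $Q$ show that $d\ge4$.

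\begin{corollary}\label{measures}
There is an absolute $\kappa_0>0$ with the following property. Let $\mu$ be a probability measure on $\ZZ/Q\ZZ$ giving mass at most $Q_1^{-1/200}$ to each class modulo each divisor $Q_1$ of $Q$. For independent $x_i\sim\mu$ and $\zeta$ coprime to $Q$,
\[
|\EE\,\e(\zeta x_1\cdots x_{d-1}/Q)|=O(Q^{-\kappa_0}).
\]
\end{corollary}

\begin{proof}
Write $\mu=\int_0^1\one_{A_u}\,du$ with $A_u=\{\mu>u\}$. The levels with $u|A_u|<Q^{-\epsilon/400}$ carry mass $O(Q^{-\epsilon/400}\log Q)$. Every other $A_u$ satisfies the hypothesis of Theorem \ref{bourgain}.
\end{proof}

\section{Main Results}

\begin{theorem}\label{main}
For every $\eta>0$ there are $c>0$ and $N_0$ with the following property. For each integer $N\ge N_0$ one can compute, in deterministic time polynomial in $N$, a unit window $\varphi\in\CC^N$ whose Gabor matrix satisfies
\begin{equation}\label{nsp}
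\|x_S\|_1\le N^{-c}\|x\|_1+N^{1/4+\eta}\|\Phi x\|_2
\end{equation}
for all $x\in\CC^{N^2}$ and all sets $S$ of at most $N^{1/2+c}$ indices.
\end{theorem}

Here $x_S$ is the restriction of $x$ to $S$. The entries of $\varphi$ are produced to any requested precision, in time polynomial also in the number of digits.

\begin{corollary}\label{recovery}
For large $N$, every $x$ with at most $N^{1/2+c}$ nonzero entries is the unique solution of \eqref{P1}. More generally, let $x$ be arbitrary, let $\|\Phi x-b\|_2\le\epsilon$, and let $x^\sharp$ minimize $\|x'\|_1$ subject to $\|\Phi x'-b\|_2\le\epsilon$. Then
\[
\|x-x^\sharp\|_1\le3\min_{|S|\le N^{1/2+c}}\|x-x_S\|_1+6N^{1/4+\eta}\epsilon.
\]
\end{corollary}

\begin{proof}
Put $h=x^\sharp-x$. From $\|x^\sharp\|_1\le\|x\|_1$ we get $\|h\|_1\le2\|h_S\|_1+2\|x-x_S\|_1$. Now apply \eqref{nsp} to $h$, using $\|\Phi h\|_2\le2\epsilon$ and $N^{-c}\le1/6$.
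\end{proof}

\begin{remark}
The exponent $1/4$ in \eqref{nsp} cannot be lowered for any window, as one sees by taking random signs on $S$. Inequality \eqref{nsp} is a robust null space property. We do not prove RIP, and the question for the Legendre window itself remains open. The constant $c$ is very small and we have not computed it.
\end{remark}

We first build the window on a vector space. Let $n$ be a sufficiently large sixth power, depending only on $\eta$. Let $q$ be the least prime with $q^{2n}\ge N$, so that $q^{2n}\le4^nN$. Put
\begin{gather*}
M=q^n,\quad m=(q-1)/2,\quad \Delta=q^{1/(60n)},\quad k=\lfloor\Delta M\rfloor,\\
\tau=\Delta^{-5},\quad r_1=n^{5/6},\quad r_2=n^{2/3}.
\end{gather*}
We always take $q$ large in terms of $n$. Constants implied by $O$ and $\ll$ may depend on $n$ unless stated otherwise.

Let $G$ be the space of polynomials over $\FF_q$ of degree less than $2n$, so that $|G|=M^2$. Let $V_y^j\subset G$ consist of the multiples of $(X-y)^j$, and put $V_y=V_y^n$. Then $|V_y|=M$, and $G=V_y\oplus V_z$ for $y\ne z$. The rule $[b,(X-y)^{2n-1}]=b(y)$ defines a nondegenerate alternating bilinear form on $G$. Differentiating this rule in $y$ gives
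\[
(V_y^j)^\perp=V_y^{2n-j}.
\]
With $\psi(t)=\e(t/q)$, $v=(a,b)\in G^2$ and $F:G^2\to\CC$, define
\[
\pi(v)f(x)=\psi([b,x])f(x-a),\qquad Ff=\sum_vF(v)\pi(v)f.
\]
The Fourier transform $Uf(x)=M^{-1}\sum_{x'}f(x')\psi(-[x,x'])$ is unitary and fixes $\one_{V_y}$. It conjugates $\pi(a,b)$ to a unimodular multiple of $\pi(b,a)$.

For $\xi\in\FF_q^l$ put $\iota(\xi)=\sum_{0\le j<l}\xi_jq^j$, with digits $0\le\xi_j<q$. This applies to $G$ through the coefficients of a polynomial.

\begin{definition}
Let $T_1=\{1,\dots,m\}$ and $T_2=\{m+1,\dots,2m\}$. For $y\in T_i$ let $P_y:V_y\to\FF_q^{r_i}$ list the Taylor coefficients at $y$ of orders $n,\dots,n+r_i-1$. Let $p_y$, $y\in T_i$, be the first $m$ primes above $q^{r_i}$; they are less than $2q^{r_i}$. Put
\[
h_y(\xi)=\e\big(\iota(\xi)^d/p_y\big),\qquad f_y=M^{-1/2}\,\one_{V_y}\cdot(h_y\circ P_y).
\]
For $y\in T_1$ let $g_y=\sigma_yf_y$, where $\sigma_y:V_y/V_y^{n+r_2}\to\{\pm1\}$. For $y\in T_2$ let $g_y=\sigma_yUf_y$, where $\sigma_y\in\{\pm1\}$. The signs are those of Lemma \ref{signs} below. Finally, put
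\[
g^{(i)}=\sum_{y\in T_i}g_y,\qquad g=\tau g^{(1)}+g^{(2)}.
\]
Define $\tilde g\in\CC^N$ by $\tilde g[\iota(x)]=g(x)$ for $\iota(x)<N$. The window is $\varphi=\tilde g/\|\tilde g\|_2$.
\end{definition}

Each $g_y$ is a unit vector. We record two consequences of Fourier expansion on $V_y/V_y^{n+r_2}$.
\begin{itemize}
\item[(E1)] For $y\in T_1$, $g_y$ is a combination of $q^{r_2}$ modulations of $f_y$.
\item[(E2)] For $y\in T_2$, $g_y$ is a combination of translates of $M^{-1/2}\one_{V_y}$ by elements of $V_y^{n-r_2}$.
\end{itemize}
In both cases the coefficients have $\ell_1$ norm at most $q^{r_2/2}$.

\begin{lemma}\label{signs}
One can find signs in deterministic polynomial time such that, for all $v\in G^2$,
\begin{equation}\label{flat}
\Big|\sum_{y\in I}\sum_{z\in I'}\langle\pi(v)g_z,g_y\rangle\Big|\le\frac{\Delta\sqrt{|I||I'|}}{M}
\end{equation}
whenever $(I,I')$ is $(\{y\},\{z\})$ with $y\ne z$, or $(T_i\setminus\{z\},\{z\})$, or $(T_1,T_2)$.
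\end{lemma}

The idea is to read off $F(v)$ by correlating $Fg$ with $\pi(v)g_y$. Expansion shows that the term $Fg_y$ gives the correct value for most $y$. The difficulty lies in the other terms $Fg_z$, since for $k>M$ pointwise bounds no longer control them. We show that if many of them are large, then the support contains a large set with small doubling. On such a set the phases $h_y$ must cancel, because their moduli $p_y$ are distinct. This argument needs the support to contain many different translations. The second half of the window handles supports that contain many different modulations instead.

\section{Proof of Theorem \ref{main}}

This section reduces the theorem to two propositions, which are proved in Sections \ref{diag}--\ref{digits} together with Lemma \ref{signs}.

Say that $\Omega\subset G^2$ has \emph{type $1$} if at most $M^{3/5}$ of its points share any first coordinate. Say that it has \emph{type $2$} if the same holds for the second coordinate. Suppose that
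\begin{equation}\label{setting}
\|F\|_1\le1,\quad \Omega\text{ has type }i,\quad|\Omega|\le k,\quad|F|\ge\lambda\text{ on }\Omega,\quad\lambda|\Omega|\ge\frac1{2\Delta}.
\end{equation}
Put $Z=T_1\cup T_2$ if $i=1$, and $Z=T_2$ if $i=2$.

\begin{definition}
An \emph{interference} is a family $u_z=F_zg_z$, $z\in Z$, with $\|F_z\|_1\le1$ and $\|u_z\|_2\le qM^{-1/2}$.

Given sets $\Omega_y\subset\Omega$ for $y\in T_i$, a \emph{test} is a function $\rho:\Omega\times T_i\to[0,4/m]$ such that $\sum_y\rho(v,y)=1$ for every $v$, and $\rho(v,y)=0$ unless $v\in\Omega_y$. We associate with it
\[
w_y=\sum_{v\in\Omega_y}\rho(v,y)\frac{F(v)}{|F(v)|}\pi(v)g_y,\qquad w=\sum_{y\in T_i}w_y,
\]
and the diagonal and cross terms
\[
D(\rho)=\sum_{y\in T_i}\langle Fg_y,w_y\rangle,\qquad C(u,\rho)=\sum_{y\in T_i}\sum_{z\in Z\setminus\{y\}}\langle u_z,w_y\rangle.
\]
\end{definition}

\begin{proposition}\label{summary}
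Assume \eqref{setting}. After deleting at most half of $\Omega$, one can choose the sets $\Omega_y$ so that the following hold.
\begin{itemize}
\item[(a)] Every test satisfies $\operatorname{Re}D(\rho)\ge1/(8\Delta)$ and $\|w_y\|_2^2\le32k/m^2$.
\item[(b)] For any two interferences $u,u'$ there is a test with $|C(u,\rho)|+|C(u',\rho)|\ll\Delta^{-7}$.
\end{itemize}
\end{proposition}

Write $\|x\|_{(k)}$ for the sum of the $k$ largest moduli of entries of $x$.

\begin{proposition}\label{transfer}
There is a linear map $\Lambda:\CC^{N^2}\to\CC^{G^2}$ such that
\begin{gather*}
\|(\Lambda x)g\|_2=\Big\|\sum_{l,j}x_{l,j}\pi_N(l,j)\tilde g\Big\|_2,\\
\|\Lambda x\|_1\ll(\log q)^{2n}\|x\|_1,\qquad\|x\|_{(k)}\ll(\log q)^{2n}\|\Lambda x\|_{(k)}.
\end{gather*}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\|F\|_1\le1$ and $\|Fg\|_2\le q^{-1}M^{-1/2}$. We claim that for each $j\le k$, the $j$th largest modulus $\lambda$ of an entry of $F$ satisfies $j\lambda\le\Delta^{-1}$.

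Suppose not, and consider the positions of the $j$ largest entries. If at least half of them have a first coordinate that occurs at most $\sqrt j$ times, those positions form a set of type $1$. Otherwise the remaining positions use fewer than $\sqrt j$ first coordinates, so they form a set of type $2$. In both cases \eqref{setting} holds.

Let $\tau_z\in\{\tau,1\}$ be the coefficient of $g_z$ in $g$. Pairing $Fg$ with $Fg_z$ and using \eqref{flat}, we get
\[
\tau_z\|Fg_z\|_2^2\le\|Fg\|_2\|Fg_z\|_2+q\Delta/M.
\]
Hence $\|Fg_z\|_2\le qM^{-1/2}$, and $u_z=\tau_zFg_z$ is an interference.

Suppose that $i=1$, and take the test given by Proposition \ref{summary}(b). Since $\|w\|_2\ll\sqrt k$,
\[
\frac{\Delta^{-6}}8\le\tau|D(\rho)|=|\langle Fg,w\rangle-C(u,\rho)|\ll q^{-1}\Delta^{1/2}+\Delta^{-7},
\]
which is impossible.

Suppose that $i=2$. The tests with $|C(u,\rho)|\le\Delta^{-6}$ form a nonempty compact convex set. Choose $\rho$ in this set with $\|w\|_2$ minimal. The family $u'_z=\frac m{4k}w_z$ is an interference, so the set contains a test $\rho'$ with $|C(u',\rho')|\le1$. By minimality and convexity,
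\[
\|w\|_2^2\le\operatorname{Re}\langle w,w'\rangle\le\sum_y\|w_y\|_2\|w'_y\|_2+\frac{4k}m\le\frac{36k}m.
\]
Also, \eqref{flat} for $(T_1,T_2)$ gives
\[
\|Fg^{(2)}\|_2^2\le\|Fg\|_2\|Fg^{(2)}\|_2+\tau\Delta m/M,
\]
so $\|Fg^{(2)}\|_2\ll\Delta^{-2}\sqrt{m/M}$. Therefore
\[
\frac1{8\Delta}\le|D(\rho)|=|\langle Fg^{(2)},w\rangle-C(u,\rho)|\ll\Delta^{-3/2},
\]
which is again impossible. This proves the claim.

Summing over $j\le k$ and rescaling, we obtain for every $F$
\[
\|F\|_{(k)}\le\frac{1+\log k}\Delta\Big(\|F\|_1+qM^{1/2}\|Fg\|_2\Big).
\]
Apply this to $F=\Lambda x$. Taking $x$ with one nonzero entry shows that $\tilde g\ne0$, so $\varphi$ is defined. Since $\|\tilde g\|_2\le q$,
\[
\|x\|_{(k)}\ll\frac{(\log q)^{4n+1}}\Delta\Big(\|x\|_1+q^2M^{1/2}\|\Phi x\|_2\Big).
\]
We have $\Delta\ge N^{1/(120n^2)}$ and $q^2M^{1/2}\ll N^{1/4+1/n}$. The theorem follows with $n>1/\eta$ and $c=1/(200n^2)$.
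\end{proof}

\section{Estimates of the Diagonal Term}\label{diag}

In this section and the next, write $T=T_i$ and $r=r_i$. If $i=2$, we conjugate everything by $U$. We may thus assume that $\Omega$ has type $1$ in both cases, and that $g_y=\pm f_y$ if $i=2$.

Let $15\le s\le2n$ and $K=q^{s-1}$. If $A\subset G$ and $|A|\le K$, then Theorem \ref{KT} gives
\begin{equation}\label{expand}
\EE_{y\in T}\sum_{\mathcal C\in G/V_y^s}(|A\cap\mathcal C|-1)_+\le\Delta^{-20}|A|.
\end{equation}
We need this inequality with weights.

\begin{lemma}\label{weighted}
Let $\nu$ be a nonnegative measure on $G$.
\begin{itemize}
\item[(a)] If $\nu$ is supported on at most $K$ points, then
\[
\EE_{y\in T}\sum_{\mathcal C\in G/V_y^s}\big(\nu(\mathcal C)-\max_{\mathcal C}\nu\big)\le\Delta^{-20}\nu(G).
\]
\item[(b)] Let $\nu$ be any probability measure. For independent $x\sim\nu$ and uniform $y\in T$, with probability $1-O(\Delta^{-10})$,
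\[
\nu\big((x+V_y^s)\setminus\{x\}\big)\le\Delta^{-10}\nu(x)+2/K.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (a), apply \eqref{expand} to the level sets of $\nu$ and integrate.

For (b), the function $\min(K\nu,1)$ is a convex combination of indicators of sets of size at most $K$. Apply \eqref{expand} and convexity to it, and apply (a) to $(\nu-1/K)_+$. With $\nu^*(\mathcal C)=\max(1/K,\max_{\mathcal C}\nu)$, the two bounds add up to
\[
\EE_y\sum_{\mathcal C}\big(\nu(\mathcal C)-\nu^*(\mathcal C)\big)_+\le2\Delta^{-20}.
\]
So the cosets with $\nu(\mathcal C)>(1+\Delta^{-10})\nu^*(\mathcal C)$ have expected mass $O(\Delta^{-10})$. Consider any other coset. If $\nu^*(\mathcal C)=1/K$, all its points satisfy the asserted bound. If not, a heaviest point satisfies it, and the remaining points of all such cosets have expected mass at most $2\Delta^{-20}$.
\end{proof}

The next estimate is proved in Section \ref{digits}.

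\begin{lemma}\label{correlation}
Let $y\in T$ and $\omega,\xi_1,\dots,\xi_4\in\FF_q^r$, with $\xi_1\notin\{\xi_3,\xi_4\}$. Then
\[
\Big|\EE_{t\in\FF_q^r}\,h_y(t-\xi_1)h_y(t-\xi_2)\overline{h_y(t-\xi_3)h_y(t-\xi_4)}\,\psi(\omega\cdot t)\Big|\le q^{-r/3}.
\]
\end{lemma}

Define the homomorphism $J_y(a,b)=(a+V_y,\ b+V_y^{n-r})$. The function $g_y$ is supported on $V_y$ and is invariant under $V_y^{n+r}$. Therefore
\begin{equation}\label{auto}
|\langle\pi(v')g_y,\pi(v)g_y\rangle|\le
\begin{cases}0&\text{if }J_yv\ne J_yv',\\ q^{-r/4}&\text{if }a-a'\notin V_y^{n+r}.\end{cases}
\end{equation}
The second line is Lemma \ref{correlation} with $\xi_2=\xi_4$, combined with (E1) when $i=1$.

\begin{proof}[Proof of Proposition \ref{summary}(a)]
We start with $\Omega_y=\Omega$ and delete points in three rounds.

First, in each coset of $V_y^{n+2}$ keep only one first coordinate $a$, choosing one that carries the most points of $\Omega$. For each $a$, keep at most one $b$ in each coset of $V_y^{n-r}$. Since $k\le q^{n+1}$ and $M^{3/5}\le q^{n-r-1}$, Lemma \ref{weighted}(a) shows that this removes a proportion $O(\Delta^{-20})$ of the pairs $(v,y)$. Now
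\begin{equation}\label{separated}
J_y\text{ is at most $q^2$-to-one on }\Omega_y,
\end{equation}
and two distinct points with the same image have $a-a'\notin V_y^{n+r}$. By \eqref{auto}, the Gram matrix of $\{\pi(v)g_y\}_{v\in\Omega_y}$ has norm at most $2$. This gives the bound on $\|w_y\|_2$.

Second, choose a probability measure that dominates $|F|$, and let $\nu$ be its average with the uniform probability measure on $\Omega$. Let $\nu_1$ be the first marginal of $\nu$. Keep $v=(a,b)$ in $\Omega_y$ only if
\begin{align*}
\nu_1\big((a+V_y^{n+r})\setminus\{a\}\big)&\le\Delta^{-10}\nu_1(a)+2q^{1-n-r},\\
\nu\{(a,b'):b'\in b+V_y^{n-r},\ b'\ne b\}&\le\Delta^{-10}\nu(v)+2q^{1-n+r}\nu_1(a).
\end{align*}
By Lemma \ref{weighted}(b), applied to $\nu_1$ and to the conditional measures, this removes a proportion $O(\Delta^{-10})$ of the pairs.

Put $\mathcal E(v,y)=|\langle Fg_y,\pi(v)g_y\rangle-F(v)|$, and split the contributing $v'\ne v$ into three classes. Those with $a-a'\notin V_y^{n+r}$ contribute at most $q^{2-r/4}$ to $\sum_{v\in\Omega_y}\mathcal E(v,y)$, by \eqref{auto} and \eqref{separated}. For those with $0\ne a-a'\in V_y^{n+r}$, note that for a given $a$ each $v'$ interacts with at most one $v$. So we sum the first displayed condition over the values of $a$. For those with $a'=a$ we sum the second condition over $v$. In total,
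\[
\sum_{v\in\Omega_y}\mathcal E(v,y)\ll q^{2-r/4}+\Delta^{-10}+kq^{1-n-r}+M^{3/5}q^{1-n+r}\ll\Delta^{-10}.
\]

Third, remove the pairs with $\mathcal E(v,y)>\lambda/2$. Their proportion is $O(\Delta^{-9})$, because $\lambda|\Omega|\ge1/(2\Delta)$. By Markov's inequality we may delete at most half of $\Omega$ so that
\begin{equation}\label{most}
\text{each $v\in\Omega$ lies in $\Omega_y$ for all but $O(\Delta^{-9}m)$ values of $y$.}
\end{equation}
Every test then satisfies $\operatorname{Re}D(\rho)\ge\lambda|\Omega|/2\ge1/(8\Delta)$.
\end{proof}

\section{Estimates of the Cross Terms}\label{cross}

Fix two interferences. Put $R=q^{2r_2}$ if $i=1$, and $R=q^3$ if $i=2$. In this section $o(1)$ tends to zero as $n\to\infty$, with $q$ large in terms of $n$, and $A\lesssim B$ means $A\le M^{o(1)}B$. The parameters were chosen so that
\begin{equation}\label{scales}
R^{100}\le q^r\lesssim1,\qquad R^{n/r}\lesssim1,\qquad n/r=o(r).
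\end{equation}

For $z\in Z\setminus T$ we now change notation: let $P_z$ list $r$ Taylor coefficients, let $h_z=1$, and let $f_z=M^{-1/2}\one_{V_z}$. For each $z\in Z$, let $\mathcal U_z$ consist of the $z$th members of the two interferences. If $i=1$, include also their images under the inverses of all modulations occurring in (E1). Then $|\mathcal U_z|\le R$. By (E1) and (E2), each $u\in\mathcal U_z$ has a representation
\begin{equation}\label{noise}
u=\sum_{v'}\gamma(v')\pi(v')f_z,\qquad\|\gamma\|_1\le R,\qquad\|u\|_2\le RM^{-1/2}.
\end{equation}

A \emph{triple} is $\theta=(y,z,u)$ with $y\in T$, $z\in Z\setminus\{y\}$ and $u\in\mathcal U_z$. There are at most $R^2$ triples. Put
\[
\Omega_\theta=\{v\in\Omega_y:|\langle u,\pi(v)f_y\rangle|>1/(RM)\}.
\]
The pair $(y,z)$ is \emph{bad for $v$} if $v\in\Omega_{(y,z,u)}$ for some $u$. Pairs are called disjoint if all their entries are distinct.

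\begin{proposition}\label{key}
Let $\Omega^\dagger$ be the set of $v\in\Omega$ that have $n$ disjoint bad pairs, and whose bad pairs have more than $m/4$ different first entries. Then $|\Omega^\dagger|\le M/R$.
\end{proposition}

\subsection{Estimates for One Pair}

Fix $\theta=(y,z,u)$. Write $x=x_y+x_z$ according to $G=V_y\oplus V_z$, and put $\ell x=P_yx_y$ and $\ell'x=P_zx_z$. The cosets $a+V_y$ and $a'+V_z$ meet only at $a'_y+a_z$, so
\begin{equation}\label{kernel}
M\langle\pi(v)f_y,\pi(v')f_z\rangle=h_y(\ell a'-\ell a)\,\overline{h_z(\ell'a-\ell'a')}\,\psi([b-b',a'_y+a_z]).
\end{equation}
For $s\in\FF_q^r$, let $u^s$ be the restriction of $u$ to the slice $\{x:\ell'x=s\}$.

\begin{lemma}\label{fourth}
Let $S\subset\Omega_\theta$, with $\ell'a=s$ on $S$. Let $\mathcal Q$ count the quadruples in $S^4$ with $J_y(v_1+v_2-v_3-v_4)=0$. Let $\mathcal Q_0$ count those among them with $\ell a_1\in\{\ell a_3,\ell a_4\}$. Then
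\[
|S|^4\le R^6M^2\|u^s\|_2^2\,\big(\mathcal Q_0+q^{-r/3}\mathcal Q\big).
\]
\end{lemma}

\begin{proof}
Split $V_y\cong\FF_q^r\times V_y^{n+r}$ and $V_z\cong\FF_q^r\times V_z^{n+r}$ along $P_y$ and $P_z$, and write $x=(t,x',s,x'')$. Functions on the slice have an orthonormal basis indexed by $(t,x',\chi)$, namely a point mass at $(t,x')$ times a normalized character $\chi$ of $x''$. In this proof all norms are taken in that basis.

The restriction of $\pi(v')f_z$ to the slice is a basis vector times a scalar of modulus $q^{-r/2}$. Hence
\[
\|u^s\|_{4/3}^4\le\|u^s\|_1^2\|u^s\|_2^2\le R^2q^{-r}\|u^s\|_2^2.
\]
Choose unimodular $\alpha_v$ so that $f=\sum_{v\in S}\alpha_v\pi(v)f_y$ satisfies $\langle u,f\rangle\ge|S|/(RM)$. This function is supported on the slice, and its coefficients are
\[
\frac{q^{r/2}}M\sum_{v\in S}\alpha_vh_y(t-\ell a)\,\psi([b,(t,x',s,a'')])\,\overline{\chi(a'')}.
\]
Expand the fourth power. The sums over $x'$ and $\chi$ give a factor $q^{2(n-r)}$ and select the quadruples counted by $\mathcal Q$. Lemma \ref{correlation} bounds the sum over $t$. Thus
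\[
\|f\|_4^4\le q^rM^{-2}\big(\mathcal Q_0+q^{-r/3}\mathcal Q\big),
\]
and H\"older's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{onepair}
If $S\subset\Omega_\theta$ and $|S|\gtrsim M$, then $E(J_yS)\gtrsim M^3$. Moreover, there is $\Omega_\theta^*\subset\Omega_\theta$ with $|\Omega_\theta\setminus\Omega_\theta^*|\le2R^{-10}M$ such that the following hold.
\begin{itemize}
\item[(a)] The pair $(\ell a,\ell'a)$ takes at most $R^{30}q^r$ values on $\Omega_\theta^*$.
\item[(b)] There is a restriction $\gamma^\flat$ of $\gamma$ such that each value of $\ell a'$ carries $|\gamma^\flat|$-mass at most $Rq^{-r/2}$, and such that
\[
\phi_\theta(v)=M\sum_{v'}\overline{\gamma^\flat(v')}\langle\pi(v)f_y,\pi(v')f_z\rangle
\]
has modulus at least $1/(2R)$ on $\Omega_\theta^*$.
\end{itemize}
\end{lemma}

\begin{proof}
For the first assertion, restrict $S$ to the most frequent value of $\ell'a$. Lemma \ref{fourth} and \eqref{noise} give $\mathcal Q\gtrsim M^3$, and \eqref{separated} gives $E(J_yS)\ge q^{-8}\mathcal Q$.

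For (a), let $k_s$ be the number of points of $\Omega_\theta$ with $\ell'a=s$. From these points remove the ones with the $R^{30}$ most frequent values of $\ell a$, and call the remainder $S_s$. Each value of $\ell a$ occurs at most $R^{-30}k_s$ times in $S_s$. By \eqref{separated} and \eqref{scales},
\[
\mathcal Q_0+q^{-r/3}\mathcal Q\le3q^2R^{-30}k_s|S_s|^2\le R^{-29}k_s|S_s|^2.
\]
Lemma \ref{fourth} now gives $|S_s|^2\le R^{-23}M^2\|u^s\|_2^2k_s$. By Cauchy--Schwarz, $\sum_s|S_s|\le R^{-10}M$. We discard all the sets $S_s$.

For (b), let $\mathcal T$ be the set of values of $\ell a'$ with $|\gamma|$-mass greater than $Rq^{-r/2}$, so that $|\mathcal T|\le q^{r/2}$. Obtain $\gamma^\flat$ by deleting these values. The deleted part of $u$ is $u\cdot\one_{\mathcal T}(\ell x)$. The vectors $\one_{\mathcal T}(\ell x)\,\pi(v)f_y$ have squared norm at most $q^{-r/2}$, and they are orthogonal when the values $J_yv$ differ. Hence
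\[
\sum_{v\in\Omega_y}|\langle u\cdot\one_{\mathcal T}(\ell x),\pi(v)f_y\rangle|^2\le q^{2-r/2}R^2/M.
\]
So at most $R^{-10}M$ of these inner products exceed $1/(2RM)$ in modulus. We discard the corresponding $v$.
\end{proof}

\subsection{Estimates for Many Pairs}

The maps $\ell,\ell'$ belonging to disjoint pairs are independent. The proof is the Wronskian argument familiar from Mason's theorem and its extension in \cite{BM}.

\begin{lemma}\label{wronskian}
Let $(y_j,z_j)$, $1\le j\le L$, be disjoint pairs, with associated maps $\ell_j,\ell'_j$.
\begin{itemize}
\item[(a)] If $L(r+2L)<2n$, the $rL$ coordinates of the $\ell_j$ are linearly independent.
\item[(b)] If $L(2r+2L)<2n$, the $2rL$ coordinates of the $\ell_j$ and $\ell'_j$ are linearly independent.
\end{itemize}
\end{lemma}

\begin{proof}
Put $r'=r$ in (a) and $r'=2r$ in (b). A nontrivial combination of the coordinates belonging to the $j$th pair has the form $[b_j,\cdot\,]$ with $b_j\ne0$. Here $b_j\in V_{y_j}^{n-r}\cap V_{z_j}^n$ in (a), and $b_j\in V_{y_j}^{n-r}\cap V_{z_j}^{n-r}$ in (b).

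Suppose that, after relabeling, $b_1+\dots+b_l=0$ is a minimal relation. Any $l-1$ of these polynomials are independent and have the same Wronskian up to sign. This Wronskian is nonzero, since all degrees are less than $q$, and its degree is at most $2n(l-1)$. For each $j\le l$ it has at least $2n-r'-2l$ zeros at $y_j$ and $z_j$ together. Thus $2n\le l(r'+2l)$, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Suppose that $|\Omega^\dagger|>M/R$. Let $L$ be the largest integer with $L(r+2L)<2n$, so that $L=(2-o(1))n/r$. Remove all the sets $\Omega_\theta\setminus\Omega_\theta^*$ and apply the pigeonhole principle. By \eqref{scales} we obtain triples $\theta_1,\dots,\theta_L$ with disjoint pairs $(y_j,z_j)$, and a set
\[
S\subset\Omega^\dagger\cap\Omega_{\theta_1}^*\cap\dots\cap\Omega_{\theta_L}^*,\qquad|S|\gtrsim M.
\]
Let $\delta>0$ be a small absolute constant, chosen before $n$. The constants in exponents $O(\delta)$ are absolute. In Steps 1 and 2 we shrink $S$ until
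\begin{equation}\label{doubling}
|S|\ge M^{1-O(\delta)},\qquad|2S|\le M^{1+O(\delta)}.
\end{equation}
Steps 3 and 4 show that this is impossible.

\smallskip
\emph{Step 1: an approximate group containing $S$.}
Suppose that $S$ lies in a translate of an $M^{o(1)}$-approximate group $H$. Initially we take $H=G^2$. Let $A$ be the set of first coordinates of $H$, and put $\alpha=|A|$ and $\beta=|H|/\alpha$. For fixed $l$, each fiber of $lH$ over a first coordinate has size at most $|(l+1)H|/\alpha\lesssim\beta$. So the set $B=\{b:(0,b)\in8H\}$ satisfies $\beta\le|B|\le|2B|\lesssim\beta$.

Apply \eqref{expand} to subsets of $A$ and $B$. For all but $O(\Delta^{-20}m)$ values of $y$, the set $A$ meets $\gtrsim\min(\alpha,M)$ cosets of $V_y$, and $B$ meets $\gtrsim\min(\beta,M)$ cosets of $V_y^{n-r}$. Translate $4A\cap V_y$ by one point of $A$ from each coset it meets. The translates are disjoint subsets of $5A$, and $|5A|\lesssim\alpha$. The same argument applies to $B$. For these $y$ we get
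\[
|4H\cap\ker J_y|\le|4A\cap V_y|\,|B\cap V_y^{n-r}|\lesssim\frac{|H|}{\min(\alpha,M)\min(\beta,M)}.
\]

Each point of $S$ has more than $m/4$ first entries of bad pairs. So one of these $y$ occurs in a triple $\theta=(y,z,u)$ with $|S\cap\Omega_\theta|\gtrsim M$. By Lemma \ref{onepair} and Theorem \ref{BSG}(a), we can shrink $S$, keeping $|S|\gtrsim M$, so that $J_yS$ lies in a translate of an $M^{o(1)}$-approximate group $H_y$ with $|H_y|\lesssim M$. Then $S$ lies in a translate of the $M^{o(1)}$-approximate group $H'=2H\cap J_y^{-1}(2H_y)$, and
\[
|H'|\le|2H_y|\,|4H\cap\ker J_y|\lesssim\frac{M|H|}{\min(\alpha,M)\min(\beta,M)}.
\]
If the denominator exceeds $M^{1+\delta}$, replace $H$ by $H'$ and repeat. Since $|G^2|=M^4$, this stops within $5/\delta$ steps. We then have
\[
\min(\alpha,M)\min(\beta,M)\le M^{1+\delta}.
\]

\smallskip
\emph{Step 2: small doubling.}
Since $\Omega$ has type $1$, we have $\alpha\gtrsim M^{2/5}$, and therefore $\beta<M$. If $\alpha\le M$, then $|H|\le M^{1+\delta}$ and \eqref{doubling} holds.

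Otherwise $\beta\le M^\delta$. The fibers of $S$ and $2S$ then have size $\lesssim M^\delta$, and the set $A_0$ of first coordinates of $S$ has size $\gtrsim M^{1-\delta}$. It suffices to find a subset of $A_0$ that satisfies \eqref{doubling}.

Let $L'$ be the largest integer with $2L'(2r+4L')<2n$, so that $L'=(1/2-o(1))n/r$. Take three disjoint groups of $L'$ of our pairs. Let $W_1,W_2,W_3$ be the spaces of linear forms spanned by the coordinates of the $\ell_j,\ell'_j$ in each group. By Lemma \ref{wronskian}(b), they have dimension $2rL'=n-o(n)$, which is less than $n$, and they meet pairwise in $0$.

Enlarge them to pairwise complementary spaces of dimension $n$. This can be done one vector at a time, because a vector space is not a union of two proper subspaces. There are then coordinates $(x_1,x_2)\in\FF_q^n\times\FF_q^n$ on $G$ in which the enlarged spaces are spanned by the coordinates of $x_1$, $x_2$ and $x_1+x_2$. By Lemma \ref{onepair}(a), each of these three maps takes at most
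\[
(R^{30}q^r)^{L'}q^{o(n)}\lesssim M^{1/2}
\]
values on $A_0$.

Delete from $A_0$ the values of $x_1$ that occur less than half the average number of times. Let $A_1,A_2$ be the coordinate projections of what remains. By Cauchy--Schwarz, the equation $x_1+x_2=x'_1+x'_2$ has at least $M^{3/2-O(\delta)}$ solutions in $(A_1\times A_2)^2$. The number of solutions is at most $E(A_1)^{1/2}|A_2|^{3/2}$, so $E(A_1)\ge M^{3/2-O(\delta)}$. By Theorem \ref{BSG}(a) we can restrict $x_1$ to a set $A'_1$ with $|2A'_1|\le M^{1/2+O(\delta)}$, while keeping $M^{1-O(\delta)}$ points of $A_0$. Repeating this argument for $x_2$ proves \eqref{doubling}.

\smallskip
\emph{Step 3: a lower bound.}
Write $\ell_{L+j}=\ell'_j$, and let $\ell_jv$ mean $\ell_ja$. We fix a maximal set of concentrated coordinates, as in \cite{GLMWZ}. Choose a maximal $I_0\subset\{1,\dots,2L\}$ such that $(\ell_j)_{j\in I_0}$ is constant on some $S_1\subset S$ with $|S_1|\ge q^{-r|I_0|/100}|S|$. Let $I_1$ be the complement of $I_0$. By maximality, for each $I\subset I_1$,
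\begin{equation}\label{spread}
(\ell_j)_{j\in I}\text{ takes no value more than }q^{-r|I|/100}|S_1|\text{ times on }S_1.
\end{equation}
We have $|S_1|\ge M^{-1/25}|S|$. By Lemma \ref{wronskian}(a), the map $(\ell_1,\dots,\ell_L)$ has fibers of size $\lesssim M^{3/5}$ on $\Omega$. So it takes at least $M^{1/3}$ values on $S_1$, and hence
\begin{equation}\label{active}
|I_1\cap\{1,\dots,L\}|\ge n/(3r)\ge L/6.
\end{equation}

Take independent uniform elements $v_0\in S-(d-1)S$ and $v_1,\dots,v_{d-1}\in S_1$. Put $v=v_0+\dots+v_{d-1}$ and
\[
\Xi=\EE\prod_{j=1}^L|\phi_{\theta_j}(v)|^2.
\]
By \eqref{doubling} and Theorem \ref{BSG}(b), $v$ lies in $S$ with probability at least $M^{-O(\delta)}$. Lemma \ref{onepair}(b) and \eqref{scales} give
\begin{equation}\label{lower}
\Xi\ge M^{-O(\delta)}.
\end{equation}

\smallskip
\emph{Step 4: an upper bound.}
Expand $|\phi_{\theta_j}|^2$ by \eqref{kernel} as a sum over pairs $v'_j,v''_j$. The terms in which $\ell_jv'_j=\ell_jv''_j$ for at least $L/100$ indices $j\le L$ have total weight at most
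\[
2^LR^{2L}q^{-rL/200}\lesssim M^{-1/100},
\]
by Lemma \ref{onepair}(b). The remaining terms have total weight at most $R^{2L}\lesssim1$. Fix one of them, and fix $v_0$.

The factors $\psi([b,a_{z_j}])$ cancel in $|\phi_{\theta_j}|^2$. As a function of $v$, our term is therefore a constant times a character times a product of $2L$ factors
\begin{equation}\label{factor}
h\big({\pm}(\ell_jv-\xi'_j)\big)\,\overline{h\big({\pm}(\ell_jv-\xi''_j)\big)}.
\end{equation}
Here $h=h_{y_j}$ for $j\le L$, and $h=h_{z_{j-L}}$ for $j>L$. Let $I$ be the set of $j\in I_1$ for which $\xi'_j\ne\xi''_j$ and $h$ is not the constant $1$. All factors outside $I$ are constant. By \eqref{active}, $|I|\ge L/7$. The factors in $I$ belong to distinct primes, which we relabel $p_j$. Their product $Q$ is at least $M^{1/4}$.

Next we remove the carries. Put $X_j=\sum_{l=1}^{d-1}\iota(\ell_jv_l)$. For each digit position, consider the integer sum of the digits of $\ell_jv_1,\dots,\ell_jv_{d-1}$ in that position. Its range can be split into $O(1)$ intervals on which both reductions modulo $q$ in \eqref{factor} subtract fixed multiples of $q$. Once all these intervals are specified, \eqref{factor} equals
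\[
\e\Big(\frac{(\pm X_j+c'_j)^d-(\pm X_j+c''_j)^d}{p_j}\Big)
\]
for fixed integers $c'_j,c''_j$. For a choice of intervals that actually occurs, $c'_j-c''_j$ is a difference of two distinct integers in $[0,q^r)$. So it is nonzero modulo $p_j$, and the numerator has degree exactly $d-1$ in $X_j$ modulo $p_j$.

Expand the indicator of each interval in characters modulo $dq$. This costs a factor $(\log q)^{O(1)}$ in total. Each resulting character is a product of unimodular functions of the individual $v_l$.

Now apply Cauchy--Schwarz in each of $v_1,\dots,v_{d-1}$, introducing independent copies $v_l^*$. This removes the functions of one variable and the lower order terms of the polynomials. The $2^{d-1}$th power of the modulus of each average is at most
\[
\EE\,\e\Big(\sum_{j\in I}\frac{\zeta_j}{p_j}\prod_{l=1}^{d-1}\big(\iota(\ell_jv_l)-\iota(\ell_jv_l^*)\big)\Big),\qquad\zeta_j=\pm d!\,(c'_j-c''_j).
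\]
By the Chinese remainder theorem this equals $\EE\,\e(\zeta x_1\cdots x_{d-1}/Q)$. Here $\zeta$ is coprime to $Q$, and the $x_l$ are independent and identically distributed, with $x_l\equiv\iota(\ell_jv_l)-\iota(\ell_jv_l^*)\pmod{p_j}$. Since $q^r<p_j<q^{2r}$, condition \eqref{spread} gives the hypothesis of Corollary \ref{measures}. We conclude that
\[
\Xi\lesssim M^{-1/100}+M^{-\kappa_0/2^{d+1}}.
\]
Both exponents are absolute, so this contradicts \eqref{lower} when $\delta$ is small and $n$ is large.
\end{proof}

\subsection{Choice of the Test}

\begin{proof}[Proof of Proposition \ref{summary}(b)]
For each $v$ we let $\rho(v,\cdot)$ be uniform on a set $Y_v\subset\{y:v\in\Omega_y\}$. By \eqref{most}, each choice below has $|Y_v|\ge m/2$. Let $(u_z)$ be either interference. If $v\in\Omega_y$ and $(y,z)$ is not bad for $v$, then (E1) and the choice of $R$ give
\[
|\langle u_z,\pi(v)g_y\rangle|\le q^{-3}/M.
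\]
Such terms contribute at most $q^{-2}\Delta$ to $|C(u,\rho)|$. To handle the bad pairs, we divide the points $v$ into three classes.

For $v\in\Omega^\dagger$, take $Y_v=\{y:v\in\Omega_y\}$. By \eqref{flat} and Proposition \ref{key}, these points contribute at most $q\Delta/R$ in total.

If the bad pairs of $v$ have at most $m/4$ first entries, remove those entries from $\{y:v\in\Omega_y\}$ to obtain $Y_v$. Then no bad pair contributes.

Every other $v$ has fewer than $n$ disjoint bad pairs. So some set $Z_v$ of at most $2n$ indices meets all its bad pairs. Take $Y_v=\{y\notin Z_v:v\in\Omega_y\}$. Only the indices $z\in Z_v$ remain. For each of them, compare the sum over $Y_v$ with the sum over $T\setminus\{z\}$. By \eqref{flat} and \eqref{most},
\[
\frac1{|Y_v|}\Big|\sum_{y\in Y_v}\langle u_z,\pi(v)g_y\rangle\Big|\ll\frac\Delta M\big(m^{-1/2}+\Delta^{-9}\big)\ll\frac{\Delta^{-8}}M.
\]
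Summing over $z\in Z_v$ and over at most $\Delta M$ points $v$ gives $O(\Delta^{-7})$.
\end{proof}

\section{Digits and Signs}\label{digits}

It remains to prove Lemma \ref{correlation}, Proposition \ref{transfer} and Lemma \ref{signs}. A \emph{box} in $\FF_q^l$ is a product of intervals of digits. For a box $\mathcal B$ and $\omega\in\FF_q^l$, put
\[
\mathcal D_\omega(\vartheta)=\sum_{\xi\in\mathcal B}\psi(\omega\cdot\xi)\,\e(\vartheta\iota(\xi)).
\]
For $l\le2n$ we have
\begin{equation}\label{box}
\sup_\vartheta\EE_\omega|\mathcal D_\omega(\vartheta)|\ll(\log q)^l,\qquad\sup_\omega\int_0^1|\mathcal D_\omega(\vartheta)|\,d\vartheta\ll(\log q)^l.
\end{equation}
Indeed, $\mathcal D_\omega$ is a product of geometric sums of length at most $q$, evaluated at $q^j\vartheta+\omega_j/q$. The modulus of each has average $O(\log q)$ over any $q$ equally spaced points of the circle. This gives the first bound. For the second, substitute $\vartheta=(\vartheta'+t)/q$ and average over $0\le t<q$. Only the factor with $j=0$ depends on $t$, so the bound follows by induction on $l$.

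\subsection{Correlations of the Phases}

\begin{proof}[Proof of Lemma \ref{correlation}]
Split $\FF_q^r$ into at most $5^r$ nonempty boxes, on each of which $\iota(t-\xi_j)=\iota(t)-c_j$ for fixed integers $c_1,\dots,c_4$. The hypothesis gives $c_1\not\equiv c_3,c_4\pmod{p_y}$. So $c_1+c_2-c_3-c_4$ and $c_1^2+c_2^2-c_3^2-c_4^2$ do not both vanish modulo $p_y$. The polynomial
\[
f(X)=(X-c_1)^d+(X-c_2)^d-(X-c_3)^d-(X-c_4)^d
\]
therefore has degree at least $d-2\ge2$ modulo $p_y$. By \eqref{weil} and \eqref{box}, the sum over the box is
\[
\int_0^1\mathcal D_\omega(\vartheta)\sum_{0\le j<p_y}\e\big(f(j)/p_y-\vartheta j\big)\,d\vartheta=O\big(q^{r/2}(\log q)^{r+1}\big).
\]
Summing over the boxes and dividing by $q^r$ proves the lemma.
\end{proof}

\subsection{Passage to the Cyclic Group}

\begin{proof}[Proof of Proposition \ref{transfer}]
Let $\mathcal I:\CC^N\to\CC^G$ be extension by zero through $\iota$, so that $\tilde g=\mathcal I^*g$. The $\pi(v)$ form an orthogonal basis of the operators on $\CC^G$. Define $\Lambda$ by
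\[
\mathcal I\Big(\sum_{l,j}x_{l,j}\pi_N(l,j)\Big)\mathcal I^*=\sum_v(\Lambda x)(v)\pi(v).
\]
This gives the asserted identity. Comparing Hilbert--Schmidt norms gives $\Lambda^*\Lambda=NM^{-2}\,\mathrm{Id}$, where $NM^{-2}\ge4^{-n}$.

The entry of $\Lambda$ in row $(a,b)$ and column $(l,j)$ is
\[
M^{-2}\sum_{\xi\in\mathcal R(a,l)}\e(j\iota(\xi)/N)\,\psi(-[b,\xi]).
\]
Here $\mathcal R(a,l)$ is the set of $\xi$ with $\iota(\xi)<N$, $\iota(\xi-a)<N$ and $\iota(\xi)-\iota(\xi-a)\equiv l\pmod N$. It is a disjoint union of $O(1)$ boxes.

The integer $\iota(\xi)-\iota(\xi-a)$ has an expansion in base $q$ whose $t$th digit is $a_t$ or $a_t-q$, and whose digits have modulus less than $q$. Any integer has at most $4^n$ expansions with $2n$ digits of modulus less than $q$. So $\mathcal R(a,l)$ is nonempty for $O(1)$ values of $l$ when $a$ is given, and for $O(1)$ values of $a$ when $l$ is given.

The first bound in \eqref{box} now shows that the absolute column sums of $\Lambda$ are $O((\log q)^{2n})$. The second shows the same for the row sums, because Bernstein's inequality gives
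\[
\sum_{j=0}^{N-1}|\mathcal D_\omega(j/N)|\le N\int_0^1|\mathcal D_\omega|+\int_0^1|\mathcal D'_\omega|\ll M^2\int_0^1|\mathcal D_\omega|.
\]
Thus $\Lambda$ and $\Lambda^*$ have norm $O((\log q)^{2n})$ on both $\ell_1$ and $\ell_\infty$. The same bound holds for the norm
\[
\|x\|_{(k)}=\min_{x=x'+x''}\big(\|x'\|_1+k\|x''\|_\infty\big).
\]
Applying it to $x=M^2N^{-1}\Lambda^*\Lambda x$ completes the proof.
\end{proof}

\subsection{Choice of the Signs}

\begin{proof}[Proof of Lemma \ref{signs}]
Regard all values of all the $\sigma_y$ as variables. There are at most $N$ of them. For $y\ne z$, the inner product $\langle\pi(v)g_z,g_y\rangle$ is bilinear in the variables of $y$ and of $z$. We claim that the squared moduli of its coefficients sum to $M^{-2}$.

If $y,z$ lie in the same $T_i$, there is a single monomial, and its coefficient has modulus $1/M$ because $G=V_y\oplus V_z$. Suppose that $y\in T_1$ and $z\in T_2$; the opposite case is symmetric. By (E2), the inner product is a sum over $V_y\cap(a+V_z^{n-r_2})$. Distinct points of this set use distinct variables of $y$, because $V_y^{n+r_2}\cap V_z^{n-r_2}=0$. Since $|g_z|^2$ is $V_z$-invariant, the sum of squares is
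\[
M^{-1}\sum_{x\in V_y}|g_z(x-a)|^2=M^{-2},
\]
as claimed.

The sets $I,I'$ in \eqref{flat} are disjoint. So for independent uniform signs, the sum in \eqref{flat} is a multilinear quadratic polynomial with $L^2$ norm $\sqrt{|I||I'|}/M$. By Bonami's inequality \cite[Chapter 9]{OD}, its $L^{2l}$ norm is at most $O_l(1)$ times its $L^2$ norm. It therefore exceeds half the bound in \eqref{flat} with probability $O_l(\Delta^{-2l})$. There are $O(q^2M^4)$ conditions. For a suitable $l$ depending only on $n$, all of them hold with positive probability, even with half the stated bound.

This calculation uses only $4l$-wise independence. There is an explicit $4l$-wise independent sample space of size $N^{O(l)}$ \cite{ABI}. We enumerate it and check the conditions. The spare factor $2$ allows the check to be made in finite precision, and the total time is polynomial in $N$.
\end{proof}

\end{document}
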